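# Consistency of AIC and its modification in the growth curve model under a large-(p, q, k, n) framework without normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enomoto, Sakurai and Fujikoshi [5] proved that the AIC can select the degree of a growth curve model consistently when the number $q$ of groups and the sample size $n$ are large. They assume normal errors, a fixed dimension $p$, a fixed number $k$ of candidates, and noncentrality matrices of order $n$. In this paper $p$, $q$, $k$ and the true degree may all vary with $n$, provided that $\limsup (p+q)/n<1$. The error vectors are independent with a common covariance matrix, and normality is replaced by a variance bound on their quadratic forms. The size and rank of the noncentrality matrices are unrestricted. We give an explicit nonrandom quantity $\gamma_n$ such that the probability of selecting the true model tends to 1 if $\gamma_n\to+\infty$ and to 0 if $\gamma_n\to-\infty$. For normal errors and a bounded true degree, $\gamma_n\to+\infty$ is necessary and sufficient for consistency. We also give a modification of the AIC which, for a bounded true degree and a suitable tuning constant, is consistent as soon as the noncentrality of the highest term is of larger order than $\sqrt q$. No selection rule can improve this order.

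*AMS 2020 subject classification:* primary 62H12; secondary 62F07, 60B20

*Key Words and Phrases:* AIC, Consistency property, Growth curve model, High-dimensional framework, Nonnormality, Selection of models.

## 1 Introduction

We consider the growth curve model of Potthoff and Roy [12],
$$
Y=A\Theta X+\mathcal E. \tag{1.1}
$$
Here $Y$ is an $n\times p$ matrix of observations, $A$ is a known $n\times q$ matrix of rank $q$, and $X$ is a known $k\times p$ matrix of rank $k\ge2$. Let $X_j$ consist of the first $j$ rows of $X$. The candidate models are
$$
M_j:\ Y=A\Theta_jX_j+\mathcal E,\qquad j=1,\dots,k.
$$
For polynomial growth curves, $M_j$ is the model of degree $j-1$. Let $\hat\Sigma_j$ be the normal-theory maximum likelihood estimator of the error covariance matrix under $M_j$. Up to terms free of $j$, the criterion of Akaike [1] is
$$
\mathrm{AIC}_j=n\log|\hat\Sigma_j|+2qj .
$$
We write $\hat j_{\rm A}$ for a minimizer. The true model is
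$$
Y=A\Theta_0X_{j_0}+Z_0\Sigma_0^{1/2},
$$
where $\Sigma_0$ is positive definite and $M_{j_0}$ is the smallest candidate containing the true mean. A criterion is called consistent if it selects $j_0$ with probability tending to 1.

For fixed $q$, the AIC and its bias corrections were studied by Satoh, Kobayashi and Fujikoshi [13] with $p$ fixed, and by Fujikoshi, Enomoto and Sakurai [7] with $p/n\to c$. Enomoto, Sakurai and Fujikoshi [5] considered normal errors and the framework
$$
p,\ k\text{ fixed},\qquad q\to\infty,\qquad q/n\to d\in[0,1).
$$
Their Theorem 3.1 states that the AIC is consistent if $d<d_a\approx0.797$ and the noncentrality matrices satisfy $\Omega_j/n\to\Delta_j^*$ with
$$
\log|I+\Delta_j^*|>(j_0-j)\{2d+\log(1-d)\},\qquad j<j_0. \tag{1.2}
$$
They left open the case in which $p$ grows together with $q$ and $n$. Their later paper [6] treats other criteria, subsets of the rows of $X$, and a second order of noncentrality, in the same framework.

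High-dimensional results are known for related problems. Yanagihara, Wakaki and Fujikoshi [14] and Oda and Yanagihara [10] study the selection of explanatory variables in normal multivariate regression. Oda, Yanagihara and Fujikoshi [11] study the selection of response variables under normality. Bai, Fujikoshi and Hu [2] obtain consistency conditions in multivariate regression with a true model of fixed size and i.i.d. standardized error entries with four moments. They name the growth curve model as a subject for future work.

Our purpose is to determine when the AIC is consistent in (1.1) under the following two assumptions. All of $p,q,k,j_0,A,X,\Theta_0,\Sigma_0$ and the error distributions may depend on $n$, and $n\to\infty$.

**A1** (The asymptotic framework): $p+q\le(1-3\beta)n$ for a constant $\beta>0$.

**A2** (The errors): The rows $z_1',\dots,z_n'$ of $Z_0$ are independent, with mean $0$ and covariance matrix $I_p$. For a constant $K\ge2$,
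$$
\operatorname{Var}(z_i'Bz_i)\le K\operatorname{tr}B^2\quad\text{for all } i \text{ and all symmetric }B.
$$

For bounded $p$, A2 says only that the fourth moments are bounded. For arbitrary $p$, it holds when the errors are linear images of independent standardized variables with bounded fourth moments. It also holds when the $z_i$ satisfy a Poincaré inequality with a bounded constant. Neither independent coordinates nor densities are required, and there is no condition on the leverages of $A$.

The main result is Theorem 4.1. It gives a sufficient condition for consistency and a matching condition for failure. For normal errors and bounded $j_0$, the sufficient condition is also necessary. If $j_0<k$ is fixed, $q\to\infty$, $p/n\to c$ and $q/n\to d$, then the bound $d<d_a$ is replaced by
$$
c<1-\frac{d}{1-e^{-2d}}, \tag{1.3}
$$
where the right side is read as $1/2$ at $d=0$. When the rank of $\Omega_j$ grows, the determinant in (1.2) is in general no longer the correct measure of the signal, and we identify its replacement.

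Section 2 contains preliminary results. In Section 3 we approximate all the likelihood ratio statistics simultaneously, and in Section 4 we apply this to the AIC. The modified criterion is treated in Section 5. Remaining problems are discussed in Section 6.

## 2 Preliminaries

Throughout, $n$ is sufficiently large. Unless stated otherwise, $C$ and $c_1$ are positive constants depending only on $\beta$ and $K$, and they may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

We use the canonical form of [5, 7]. Let $H$ be an orthogonal matrix whose first $j$ columns span the range of $\Sigma_0^{-1/2}X_j'$ for each $j\le k$. Put
$$
\tilde Y=Y\Sigma_0^{-1/2}H=\Gamma+Z,\qquad \Gamma=A\Theta_0X_{j_0}\Sigma_0^{-1/2}H,\qquad Z=Z_0H .
$$
Only the first $j_0$ columns of $\Gamma$ can be nonzero. The rows of $Z$ again satisfy A2, and from now on $z_i$ denotes these rows. With $P_A$ the projection onto the range of $A$, set
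$$
Q=I_n-P_A,\qquad T=\tilde Y'\tilde Y,\qquad W=\tilde Y'Q\tilde Y=Z'QZ .
$$
The subscript $(j)$ denotes the last $(p-j)\times(p-j)$ submatrix, and an empty determinant equals 1. The noncentrality matrix is $\Omega_j=(\Gamma'\Gamma)_{(j)}$. It vanishes for $j\ge j_0$, and its rank is at most $\min(q,j_0-j)$ for $j<j_0$.

If $W$ is nonsingular, then $n\log|\hat\Sigma_j|$ equals, up to a term free of $j$,
$$
L_j=n\log\frac{|T_{(j)}|}{|W_{(j)}|}.
$$
This is the algebraic identity in [5, Lemma 2.1]. Indeed, in canonical form we minimize the residual determinant over means $(A\Xi,O)$ with $\Xi$ of size $q\times j$, and taking a Schur complement gives the minimum $|T_{(j)}||W|/|W_{(j)}|$. By Lemma 2.2 below, $W$ is singular with exponentially small probability. On that event the criteria may be defined arbitrarily.

Since $T\ge W$ and Schur complements are monotone, $L_j$ is nonincreasing in $j$. We put
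$$
R_j=|L_j-L_{j_0}|,\qquad m_j=|j-j_0| .
$$
Let $e_t(\Omega)$ be the sum of the $t\times t$ principal minors of $\Omega$, with $e_0=1$, and let $(n)_t=n(n-1)\cdots(n-t+1)$. Define
$$
a_l=n\log\frac{n-p+l}{n-p-q+l},\qquad 
\kappa_j=n\log\sum_{t=0}^{p-j}\frac{e_t(\Omega_j)}{(n)_t}, \tag{2.1}
$$
$$
\nu_j=\kappa_j+\sum_{\min(j,j_0)<l\le\max(j,j_0)}a_l .
$$
The $a_l$ decrease in $l$, and $q\le a_l\le Cq$. The $\kappa_j$ are nonincreasing and vanish for $j\ge j_0$. Hence $\nu_j\ge qm_j$, and $\nu_j$ increases as $j$ moves away from $j_0$.

If $s=\operatorname{rank}\Omega_j$, then $2s\le p+q\le n$, so that $1\le n^t/(n)_t\le e^{t(t-1)/n}$ for $t\le s$. Therefore
$$
0\le\kappa_j-n\log|I+\Omega_j/n|\le s(s-1). \tag{2.2}
$$

**Lemma 2.1.** *Under A1 and normality, $|\mathrm E R_j-\nu_j|\le C\sqrt{qm_j}$.*

*Proof.* If $\Gamma=O$, then $|T_{(l-1)}|/|T_{(l)}|\sim\chi^2_{n-p+l}$ and $|W_{(l-1)}|/|W_{(l)}|\sim\chi^2_{n-p-q+l}$. The derivative of $r\mapsto\mathrm E\log\chi_r^2$ is $1/r+O(r^{-2})$. Hence $\mathrm E(L_{l-1}-L_l)=a_l+O(q/n)$, and the accumulated error is $O(qm_j/n)=O(\sqrt{qm_j})$. This also settles the case $j>j_0$ for general $\Gamma$.

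For $j<j_0$ it remains to find the effect of $\Gamma$ on $\mathrm E\log|T_{(j)}|$. Rotate the last $p-j$ columns of $\tilde Y$ so that $s$ of them, say $y_1,\dots,y_s$, have orthogonal nonzero means and the others have mean zero. Then $|T_{(j)}|$ is the Gram determinant $V=\|y_1\wedge\dots\wedge y_s\|^2$ times central chi-square factors whose distributions do not depend on $\Gamma$.

Expand the wedge product into means and errors. The cross terms have mean zero, and so
$$
\mathrm EV=\sum_{t=0}^s e_t(\Omega_j)\frac{(n)_s}{(n)_t}=(n)_s\,e^{\kappa_j/n}.
$$
We claim that
$$
0\le\log\mathrm EV-\mathrm E\log V\le Cs/n. \tag{2.3}
$$
Applying (2.3) with and without the means shows that $\Gamma$ changes $n\mathrm E\log|T_{(j)}|$ by $\kappa_j+O(s)$. Since $s\le\sqrt{qm_j}$, the lemma follows.

To prove (2.3), put $V_l=\mathrm E(V\mid y_1,\dots,y_l)$ and $r=n-s+1$. The variable $V$ is the Gram determinant of the columns other than $y_l$, times the squared distance of $y_l$ from their span. Thus, given $y_1,\dots,y_{l-1}$, the ratio $V_l/V_{l-1}$ is a weighted average of variables distributed as $\chi_r^2(\lambda)/(r+\lambda)$ for various $\lambda$, with weights free of $y_l$.

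If $J$ is Poisson with mean $\lambda/2$, then $\mathrm E\{1/\chi_r^2(\lambda)\}=\mathrm E(r-2+2J)^{-1}$ and
$$
1=(r-4)\mathrm E(r-4+2J)^{-1}+\lambda\mathrm E(r-2+2J)^{-1}.
$$
This gives the known bound $\mathrm E\{1/\chi_r^2(\lambda)\}\le(r-4+\lambda)^{-1}$. By Jensen's inequality, $\mathrm E\log(V_l/V_{l-1})\ge-4/(r-4)$. Summing over $l$ gives the upper bound in (2.3). The lower bound is Jensen's inequality. □

For a polynomial $f(z)=z'Bz+2b'z+b_0$ with $B$ symmetric, write
$$
\bar f=\operatorname{tr}B+b_0,\qquad [f]^2=4(\operatorname{tr}B^2+\|b\|^2).
$$
These are the means of $f$ and of $\|\nabla f\|^2$ under *every* distribution with mean $0$ and covariance matrix $I_p$. Under A2,
$$
\operatorname{Var}f(z_i)\le C[f]^2. \tag{2.4}
$$
In particular, for $f(z)=\|Bz+b\|^2$ with $B$ of any shape,
$$
\operatorname{Var}f(z_i)\le C\|B\|^2\bar f,\qquad \mathrm Ef(z_i)^2\le C\bar f^{\,2}. \tag{2.5}
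$$

The next lemma combines the small-ball method of Koltchinskii and Mendelson [9] with a random splitting of the rows. The symmetrization, contraction and bounded differences inequalities used in the proof can be found in [3].

**Lemma 2.2.** *Assume A2. There are $\delta,c_1>0$, depending only on $\beta$ and $K$, such that every nonrandom orthogonal projection $Q_*$ of rank at least $p+2\beta n$ satisfies*
$$
P\{\lambda_{\min}(Z'Q_*Z)<\delta n\}\le e^{-c_1n}.
$$

*Proof.* Write $I_n-Q_*=UU'$, where $U$ is $n\times r$ with rows $u_i'$ and $U'U=I_r$. Put $w_i=(z_i',u_i')'$, so that $\dim w_i=p+r\le(1-2\beta)n$. Since $P(\|Z\|_F^2>e^n)\le n^2e^{-n}$, it suffices to bound the probability of
$$
\mathcal B=\{\lambda_{\min}(Z'Q_*Z)<\delta n,\ \|Z\|_F^2\le e^n\}.
$$
For a set $\mathcal R$ of $h=\lceil\beta n\rceil$ row indices, and for $i\in\mathcal R$, put
$$
G_{\mathcal R}=\delta n\operatorname{diag}(I_p,e^{-n}I_r)+\sum_{l\notin\mathcal R}w_lw_l',\qquad s_i=w_i'G_{\mathcal R}^{-1}w_i .
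$$
Let $\mathcal E_{\mathcal R}$ be the event that $s_i\le2/\beta$ for at least $\beta h/4$ indices $i\in\mathcal R$.

First fix $Z$, and choose $\mathcal R$ and then $i\in\mathcal R$ uniformly at random. Given the set $\mathcal R^c\cup\{i\}$, the index $i$ is uniform on it. Since $s_i/(1+s_i)=w_i'(G_{\mathcal R}+w_iw_i')^{-1}w_i$, the mean of this ratio is at most
$$
\frac{p+r}{n-h+1}\le1-\beta .
$$
Hence $s_i\le2/\beta$ with probability at least $\beta/2$. It follows that $\mathcal E_{\mathcal R}$ holds for at least a proportion $\beta/4$ of the sets $\mathcal R$. As this is true for every $Z$,
$$
P(\mathcal B)\le(4/\beta)\max_{\mathcal R}P(\mathcal B\cap\mathcal E_{\mathcal R}).
$$

Now fix $\mathcal R$ and condition on the rows outside it. Let $\bar s_i$ be the conditional mean of $s_i$, and put $\mathcal I=\{i\in\mathcal R:\bar s_i\le4/\beta\}$. By (2.5), $\operatorname{Var}s_i\le C\bar s_i/(\delta n)$. Thus $P(s_i\le2/\beta)\le C/(\delta n)$ for $i\in\mathcal R\setminus\mathcal I$. If $|\mathcal I|<\beta h/8$, independence gives
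$$
P(\mathcal E_{\mathcal R})\le2^h\{C/(\delta n)\}^{\beta h/8}\le e^{-n}.
$$

Suppose instead that $|\mathcal I|\ge\beta h/8\ge\beta^2n/8$. Put $\phi(t)=\min(|t|,1)$ and
$$
\mathcal K=\{\theta=(x',b')':\ \|x\|=1,\ \theta'G_{\mathcal R}\theta\le3\delta n\}.
$$
For $\theta\in\mathcal K$ we have $\mathrm E(w_i'\theta)^2\ge1$. By (2.5) and the Paley–Zygmund inequality, $\mathrm E\phi(w_i'\theta)\ge c_0$ for some $c_0=c_0(K)>0$. Symmetrization and contraction give
$$
\mathrm E\sup_{\theta\in\mathcal K}\sum_{i\in\mathcal I}\{\mathrm E\phi(w_i'\theta)-\phi(w_i'\theta)\}
\le2\Big(3\delta n\sum_{i\in\mathcal I}\bar s_i\Big)^{1/2}\le\frac{c_0|\mathcal I|}4,
$$
provided that $\delta$ is small in terms of $\beta$ and $c_0$.

By the bounded differences inequality, outside an event of probability $\exp(-c_0^2|\mathcal I|/8)$ we have $\sum_{\mathcal I}\phi(w_i'\theta)\ge c_0|\mathcal I|/2$ for all $\theta\in\mathcal K$. For $\delta<c_0^2\beta^2/32$, this implies
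$$
\sum_{i\in\mathcal I}(w_i'\theta)^2\ge c_0^2|\mathcal I|/4>\delta n\qquad(\theta\in\mathcal K).
$$
On $\mathcal B$, however, take a unit eigenvector $x$ for the least eigenvalue and put $b=-U'Zx$. Then $\sum_{i\le n}(w_i'\theta)^2<\delta n$ and $\theta\in\mathcal K$. So $\mathcal B$ is contained in the exceptional event. □

Let $\mathcal G=\{\lambda_{\min}(W)\ge\delta n\}$. We regard
$$
F_j^T=\log|T_{(j)}+n^{-1}I|,\qquad F_j^W=\log|W_{(j)}+n^{-1}I|,\qquad F_j=F_j^T-F_j^W
$$
as smooth functions of $Z$, so that their gradients are $n\times p$ matrices. The symbol $\bullet$ stands for either $T$ or $W$. Like $L_j$, the function $F_j$ is nonincreasing in $j$ for every $Z$.

**Lemma 2.3.** *On $\mathcal G$, we have $\|\nabla F_j^\bullet\|\le2(\delta n)^{-1/2}$ and, for $j<l$,*
$$
\|\nabla F_j\|_F^2\le\frac{Cq}n,\qquad
\|\nabla(F_j^\bullet-F_l^\bullet)\|_F^2\le\frac{C(l-j)}n,\qquad
\|\nabla(F_j-F_l)\|_F^2\le\frac{C(F_j-F_l)}n .
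$$

*Proof.* Let $G_j^T$ and $G_j^W$ be the inverses of the two regularized matrices, bordered with zeros to size $p\times p$. Then $\nabla F_j^T=2\tilde YG_j^T$ and $\nabla F_j^W=2Q\tilde YG_j^W$, which gives the operator norm bound. The matrix $G_j^\bullet-G_l^\bullet$ has rank at most $l-j$. The matrix
$$
\tfrac12\nabla F_j=P_A\tilde YG_j^T+Q\tilde Y(G_j^T-G_j^W)
$$
has rank at most $2q$. This proves the first two Frobenius norm bounds.

For the last bound, let $G=(N'N+n^{-1}I)^{-1}$ for a matrix $N$. The second derivative of $\log|N'N+n^{-1}I|$ in a direction $V$ is
$$
2\operatorname{tr}(GV'V)-\|G^{1/2}(N'V+V'N)G^{1/2}\|_F^2,
$$
and its absolute value is at most $4\|G\|\|V\|_F^2$. Put $D=F_j-F_l$ and $V=-(\delta n/64)\nabla D(Z)$. Then $\|V\|\le\sqrt{\delta n}/8$. Hence all four inverses have norm at most $4/(\delta n)$ on the segment from $Z$ to $Z+V$. Taylor's formula gives
$$
0\le D(Z+V)\le D(Z)-\frac{\delta n}{128}\|\nabla D(Z)\|_F^2 . \qquad\square
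$$

## 3 Approximation of the likelihood ratio statistics

In this section we show that $\nu_j$ approximates $R_j$ uniformly in $j$.

**Theorem 3.1.** *Suppose that A1 and A2 are satisfied. Then*
$$
\max_{j\ne j_0}\frac{|R_j-\nu_j|}{\sqrt{\nu_j}\,\log^4(2\nu_j/q)}=O_p(1).
$$
*In particular, there are random variables $\xi_n=O_p(1)$ such that*
$$
|R_j-\nu_j|\le\xi_n\sqrt q\,(\nu_j/q)^{2/3}\quad\text{for all }j\ne j_0. \tag{3.1}
$$

The proof compares the errors with normal errors one row at a time, as in Lindeberg's method (see Chatterjee [4]). Each $R_j$ is a signed sum of four log-determinants, and the cancellation among them has to be retained.

We shall use the Rademacher–Menshov inequality in the following form. Let $x_0=0,x_1,\dots,x_N$ belong to $L^2$ of a measure space, and suppose that $\|x_b-x_a\|_2^2\le\sum_{a<l\le b}v_l$ for all $a<b$. Then
$$
\big\|\max_a|x_a|\big\|_2\le\log_2(2N)\Big(\sum_{l\le N} v_l\Big)^{1/2}. \tag{3.2}
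$$
This holds because each $x_a$ is a sum of dyadic increments, at most one of each length.

*Proof of Theorem 3.1.*

**Step 1: truncation.** Fix $K_1>1$ with $\epsilon=K/(K_1-1)^2\le1/2$. In this proof, constants may also depend on $K_1$. By A2,
$$
P(\|z_i\|^2>K_1n)\le\epsilon/n .
$$
Let $\pi_{i1}$ be the conditional distribution of $z_i$ given $\|z_i\|^2\le K_1n$, and let $\pi_{i0}$ be the corresponding distribution for a standard normal vector. For $0\le t\le1$, put $\pi_{it}=(1-t)\pi_{i0}+t\pi_{i1}$. Let $P_t$ and $\mathrm E_t$ refer to the product of these measures.

Every event has probability at most $\epsilon$ plus its $P_1$-probability. It is therefore enough to prove the theorem under $P_1$ for each fixed $K_1$. Also, $P_t$ is at most twice the product of the untruncated mixtures, and those mixtures satisfy A2. Thus Lemma 2.2 applies under $P_t$, with an extra factor 2.

For every polynomial $f$ of degree at most two with $\bar f=0$, and every $t$,
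$$
\int f^2d\pi_{it}\le C[f]^2,\qquad
\Big|\int f\,d\pi_{it}\Big|\le\frac{C[f]}{\sqrt n},\qquad
[f]^2\le2\int\|\nabla f\|^2d\pi_{it}. \tag{3.3}
$$
The first inequality follows from (2.4). The second follows from the Cauchy–Schwarz inequality on the discarded event. For the third, (2.5) shows that the discarded event contributes at most $Cn^{-1/2}[f]^2$ to the mean of $\|\nabla f\|^2$.

**Step 2: dependence on one row.** Let $\iota_i$ be the $i$th coordinate vector of $\mathbb R^n$. Put $Q_i=Q-Q\iota_i\iota_i'Q/Q_{ii}$, with $Q_i=Q$ if $Q_{ii}=0$. This is a projection of rank at least $n-q-1$, and $Q_i\iota_i=0$. Hence $W^i=Z'Q_iZ$ is free of $z_i$. The event $\mathcal G_i=\{\lambda_{\min}(W^i)\ge\delta n\}$ satisfies
$$
\mathcal G_i\subset\mathcal G,\qquad P_t(\mathcal G_i^c)\le2e^{-c_1n}.
$$

Each of $T$ and $W$ has the form $N+(\alpha z_i+b)(\alpha z_i+b)'$, where $0\le\alpha\le1$, and $N\ge W^i$ and $b$ are free of $z_i$. For $W$ take $N=W^i$. For $T$ take $N=\tilde Y'(I-\iota_i\iota_i')\tilde Y$.

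By the rank-one determinant formula, $\exp F_j^\bullet$ is a factor free of $z_i$ times a polynomial $1+\|Bz_i+b\|^2$, with a new vector $b$. Here $\|B\|^2\le n$ always, and $\|B\|^2\le1/(\delta n)$ on $\mathcal G_i$. Normalize this polynomial by setting
$$
\psi_{ij}^\bullet=\frac{1+\|Bz_i+b\|^2}{1+\|B\|_F^2+\|b\|^2},\qquad 
\eta_{ij}=\psi_{ij}^T-\psi_{ij}^W .
$$
As polynomials in $z_i$, these satisfy $\overline{\psi^\bullet_{ij}}=1$ and $\overline{\eta_{ij}}=0$.

For $\|z_i\|^2\le K_1n$, the numerator and denominator of $\psi_{ij}^\bullet$ both lie within a factor $C(1+n\|B\|^2)$ of $1+\|b\|^2$. Consequently
$$
|\log\psi_{ij}^\bullet|\le C\log n\ \text{ always},\qquad 
C^{-1}\le\psi_{ij}^\bullet\le C\ \text{ on }\mathcal G_i. \tag{3.4}
$$
This holds whatever the size of $\Gamma$.

**Step 3: bounds for differences.** For a family $f=(f_i)$ of polynomials in $z_i$ whose coefficients depend on the other rows, put
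$$
N_t(f)^2=\sum_{i=1}^n\mathrm E_t\,1_{\mathcal G_i}[f_i]^2 .
$$
For $j<l$, define the interval function
$$
v_t(j,l)=q(l-j)+n\mathrm E_t(F_j-F_l).
$$
It is additive over adjacent intervals. We claim that $[\psi_{ij}^\bullet]\le Cn^{-1/2}$ on $\mathcal G_i$, and that
$$
N_t(\eta_j)^2\le\frac{Cq}n,\qquad 
N_t(\psi_j^\bullet-\psi_l^\bullet)^2\le\frac{C(l-j)}n, \tag{3.5}
$$
$$
N_t(\eta_j-\eta_l)^2\le\frac{Cv_t(j,l)}{n^2}. \tag{3.6}
$$

We drop the index $i$, and write $g_j^\bullet$ for the $i$th row of $\nabla F_j^\bullet$. Then $\nabla_{z_i}\psi_j^\bullet=\psi_j^\bullet g_j^\bullet$, and $\|g_j^\bullet\|^2\le C/n$ on $\mathcal G_i$. The first claim follows from (3.3) and (3.4).

For any two of these polynomials, say $\psi$ and $\tilde\psi$, we have
$$
\nabla_{z_i}(\psi-\tilde\psi)=\tilde\psi(g-\tilde g)+(\psi-\tilde\psi)g .
$$
Hence, on $\mathcal G_i$,
$$
[\psi-\tilde\psi]^2\le C\int\|g-\tilde g\|^2d\pi_{it}+\frac Cn[\psi-\tilde\psi]^2 .
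$$
Absorb the last term into the left side, sum over $i$, and apply Lemma 2.3. This proves (3.5).

Next,
$$
\begin{aligned}
\nabla_{z_i}(\eta_j-\eta_l)={}&\psi_l^W(g_j^T-g_j^W-g_l^T+g_l^W)+(\psi_j^T-\psi_l^W)g_j^T\\
&-(\psi_j^W-\psi_l^W)g_j^W-(\psi_l^T-\psi_l^W)g_l^T .
\end{aligned}
$$
By the last bound of Lemma 2.3, the first term contributes at most $C\mathrm E_t(F_j-F_l)/n$ to $N_t(\eta_j-\eta_l)^2$. By (3.3) and (3.5), the other three contribute at most $C(q+l-j)/n^2$. This proves (3.6).

**Step 4: expansion.** Put $D_j=F_j-F_{j_0}$ and
$$
\zeta_{ij}=\eta_{ij}-\eta_{ij_0},\qquad 
\theta_{ij}=\psi_{ij}^W-\psi_{ij_0}^W,\qquad 
x_{ij}=|\psi_{ij}^T-1|+|\psi_{ij}^W-1| .
$$
Define $\rho_{ij}$ by
$$
\log\frac{\psi_{ij}^T}{\psi_{ij}^W}-\log\frac{\psi_{ij_0}^T}{\psi_{ij_0}^W}=1_{\mathcal G_i}\zeta_{ij}+\rho_{ij}.
$$
Then
$$
D_j=(\text{a term free of }z_i)+1_{\mathcal G_i}\zeta_{ij}+\rho_{ij}. \tag{3.7}
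$$
Off $\mathcal G_i$ we have $|\rho_{ij}|\le C\log n$. On $\mathcal G_i$,
$$
|\rho_{ij}|\le C\{|\eta_{ij_0}||\theta_{ij}|+(x_{ij}+x_{ij_0})|\zeta_{ij}|\}. \tag{3.8}
$$

To see this, let $r(x,y)=\log(1+x+y)-\log(1+x)-y$. Then $\rho_{ij}$ is the difference of the values of $r$ at $(\psi_{ij}^W-1,\eta_{ij})$ and at $(\psi_{ij_0}^W-1,\eta_{ij_0})$. By (3.4), on the segment joining these points we have $|\partial_xr|\le C|y|$ and $|\partial_yr|\le C|x+y|$. On the same segment, $|y|\le|\eta_{ij_0}|+|\zeta_{ij}|$ and $|x+y|\le x_{ij}+x_{ij_0}$. Since also $|\theta_{ij}|\le x_{ij}+x_{ij_0}$, (3.8) follows.

**Step 5: the mean.** Fix $j\ne j_0$, and write $v_t=qm_j+n|\mathrm E_tD_j|\ge1$. The sign of $D_j$ is determined by $j$. Differentiation of the product measure gives
$$
\frac d{dt}\mathrm E_tD_j=\sum_i\mathrm E_t\int D_j\,d(\pi_{i1}-\pi_{i0}).
$$
The first term of (3.7) cancels in each integral. By (3.3) and (3.8), on $\mathcal G_i$ the integral is at most $C(n^{-1/2}[\zeta_{ij}]+[\eta_{ij_0}][\theta_{ij}])$ in absolute value. The Cauchy–Schwarz inequality, (3.5) and (3.6) now give
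$$
\Big|\frac d{dt}\mathrm E_tD_j\Big|\le C\{N_t(\zeta_j)+N_t(\eta_{j_0})N_t(\theta_j)\}+Ce^{-c_1n}\le\frac{C\sqrt{v_t}}n .
$$
Thus $|dv_t/dt|\le C\sqrt{v_t}$, and so $|\sqrt{v_1}-\sqrt{v_0}|\le C$.

We next evaluate $v_0$. For untruncated normal errors, the regularization changes each expected log-determinant by at most
$$
n^{-1}\mathrm E\operatorname{tr}W_{(j)}^{-1}\le\frac{p}{n(n-q-p-1)}\le \frac Cn .
$$
Moreover, $\|\nabla D_j\|_F^2\le Cnp$ everywhere, so the Gaussian Poincaré inequality gives $\operatorname{Var}D_j\le Cn^2$. The normal truncation discards an event of probability at most $ne^{-c_1n}$. It therefore changes the mean of $D_j$ by an exponentially small amount.

Lemma 2.1 now yields $\big|n|\mathrm E_0D_j|-\nu_j\big|\le C\sqrt{qm_j}$. Together with the comparison of $v_0$ and $v_1$, this gives
$$
v_1\le C\nu_j,\qquad \big|n|\mathrm E_1D_j|-\nu_j\big|\le C\sqrt{\nu_j}. \tag{3.9}
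$$

**Step 6: the fluctuations.** We work under $P_1$. Let
$$
\Delta_i=\mathrm E_1(\,\cdot\mid z_1,\dots,z_i)-\mathrm E_1(\,\cdot\mid z_1,\dots,z_{i-1}).
$$
By (3.7),
$$
D_j-\mathrm E_1D_j=S_j+\sum_i\Delta_i\rho_{ij},\qquad S_j=\sum_i\Delta_i(1_{\mathcal G_i}\zeta_{ij}).
$$
For an integer $h\ge1$, let $\mathcal J$ be the set of indices $j$ on one side of $j_0$ with $\nu_j\le2^hq$. It is an interval adjacent to $j_0$, with at most $2^h$ elements. By (3.9), the total of $v_1$ over it is at most $C2^hq$.

Orthogonality of martingale differences, (3.3) and (3.6) give $\mathrm E_1(S_j-S_l)^2\le Cv_1(j,l)/n^2$ for $j<l$. By (3.2),
$$
\mathrm E_1\max_{\mathcal J}|S_j|\le Ch\sqrt{2^hq}/n .
$$

We also apply (3.2) with the norm $\|f\|_*^2=\sum_i\mathrm E_1 1_{\mathcal G_i}f_i^2$. The bounds of Step 3 give $\|\eta_{j_0}\|_*\le C\sqrt{q/n}$ and
$$
\big\|\max_{\mathcal J}|\theta_j|\big\|_*\le Ch\sqrt{2^h/n},\qquad
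\big\|\max_{\mathcal J}|\zeta_j|\big\|_*\le\frac{Ch\sqrt{2^hq}}n,\qquad
\big\|\max_{\mathcal J\cup\{j_0\}}x_j\big\|_*\le Ch .
$$
The last bound uses $|\mathcal J|\le n$. By (3.8) and the Cauchy–Schwarz inequality,
$$
\mathrm E_1\max_{\mathcal J}\Big|\sum_i\Delta_i\rho_{ij}\Big|\le2\sum_i\mathrm E_1\max_{\mathcal J}|\rho_{ij}|\le Ch^2\sqrt{2^hq}/n .
$$

If $2^{h-1}q\le\nu_j<2^hq$, the denominator in the theorem is at least $C^{-1}h^4\sqrt{2^hq}$. Summing over $h$ and over both sides of $j_0$, we obtain
$$
\mathrm E_1\max_{j\ne j_0}\frac{n|D_j-\mathrm E_1D_j|}{\sqrt{\nu_j}\log^4(2\nu_j/q)}\le C\sum_{h\ge1}h^{-2}<\infty .
$$
Finally, on $\mathcal G$ the regularization changes each log-determinant by at most $p/(\delta n^2)$, so that $\big|R_j-n|D_j|\big|\le C$. With (3.9), this proves the first assertion. The bound (3.1) follows from $\log^4(2u)\le Cu^{1/6}$ for $u\ge1$. □

## 4 Consistency of AIC

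With $a_l$ and $\kappa_j$ as in (2.1), define
$$
b_j=\sum_{l=1}^j(2q-a_l),\qquad \mu_j=\kappa_j+b_j-b_{j_0},\qquad 
\gamma_n=\min_{j\ne j_0}\frac{\mu_j}{\sqrt q\,|j-j_0|}.
$$
The quantity $\gamma_n$ depends only on $n,p,q,k,j_0$ and the eigenvalues of the noncentrality matrices.

**Theorem 4.1.** *Suppose that A1 and A2 are satisfied.*

1. *If $\gamma_n\to+\infty$, then $P(\hat j_{\rm A}=j_0)\to1$.*
2. *If $\gamma_n\to-\infty$, then $P(\hat j_{\rm A}=j_0)\to0$.*
3. *If the errors are normal and $j_0$ is bounded, then $P(\hat j_{\rm A}=j_0)\to1$ if and only if $\gamma_n\to+\infty$.*

*Proof.* By the definitions,
$$
|\mathrm{AIC}_j-\mathrm{AIC}_{j_0}-\mu_j|=|R_j-\nu_j|,\qquad \nu_j\le2qm_j+|\mu_j| .
$$
Put $y_j=\mu_j/(\sqrt q\,m_j)$. Then (3.1) gives
$$
\Big|\frac{\mathrm{AIC}_j-\mathrm{AIC}_{j_0}}{\sqrt q\,m_j}-y_j\Big|\le\xi_n(2+|y_j|^{2/3})\quad\text{for all }j\ne j_0 .
$$
If $\gamma_n\to+\infty$, all the differences $\mathrm{AIC}_j-\mathrm{AIC}_{j_0}$ are positive with probability tending to 1. If $\gamma_n\to-\infty$, the difference at an index attaining $\gamma_n$ is negative with probability tending to 1. This proves (1) and (2).

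For the necessity in (3), suppose that the AIC is consistent and that $\gamma_n$ is bounded above along a subsequence. Since $a_l$ decreases, the minimum of $y_j$ over $j>j_0$ is attained at $j_0+1$. Passing to a further subsequence, we are in one of the following two cases, with a constant $C_0>0$.

*Case 1: $j_0<k$ and $a_{j_0+1}\ge2q-C_0\sqrt q$.* Let $r=n-p-q+j_0+1$. Then $a_{j_0+1}=n\log(1+q/r)$, and $R_{j_0+1}$ is distributed as $n\log(1+\chi_q^2/\chi_r^2)$ with independent chi-square variables. The event
$$
\chi_r^2\le r,\qquad\chi_q^2\ge q+4C_0\sqrt q
$$
has probability bounded away from zero, uniformly in $q,r\ge1$. On this event,
$$
R_{j_0+1}\ge a_{j_0+1}+n\log(1+4C_0\sqrt q/n)>2q
$$
for large $n$. Thus $\mathrm{AIC}_{j_0+1}<\mathrm{AIC}_{j_0}$, which contradicts consistency.

*Case 2: $\nu_j\le2qm+C_0\sqrt q$ for some $j<j_0$ with $m=j_0-j$ fixed.* Theorem 3.1 gives
$$
R_j\le2qm+O_p(\sqrt q). \tag{4.1}
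$$
Also $n\log(1+\operatorname{tr}\Omega_j/n)\le\kappa_j=O(q)$, so that $\operatorname{tr}\Omega_j=O(q)$.

Let $Y_1$ consist of columns $j+1,\dots,j_0$ of $\tilde Y$, and let $Y_2$ consist of the subsequent columns. Write $P_{(A,Y_2)}-P_{Y_2}=OO'$, where $O$ has $q$ orthonormal columns. Put
$$
V=O'Y_1,\qquad W_*=Y_1'(I-P_{(A,Y_2)})Y_1 .
$$
Then $R_j=f(1)$, where $f(u)=n\log|I+uW_*^{-1}V'V|$. Given $Y_2$, the matrices $V$ and $W_*$ are independent. The entries of $V$ are independent normal variables of variance 1, and their squared means sum to at most $\operatorname{tr}\Omega_j$.

Fix $t>0$ and put $u=e^{-t/\sqrt q}$. The Kullback–Leibler divergence of the distribution of $(Y_2,W_*,\sqrt u\,V)$ from that of $(Y_2,W_*,V)$ is at most
$$
\frac{qm}2(u-1-\log u)+\frac12(1-\sqrt u)^2\operatorname{tr}\Omega_j=O(1).
$$
Recall the inequality $P'(\mathcal A)\log\{1/P(\mathcal A)\}\le\mathrm{KL}(P'\|P)+\log2$. Consistency implies $P\{f(1)<2qm\}\to0$, and so this inequality gives $P\{f(u)<2qm\}\to0$.

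When $f(u)\ge2qm$, the largest eigenvalue of $uW_*^{-1}V'V$ is at least $e^{2q/n}-1$. On $[u,1]$, the derivative of $f$ with respect to the logarithm of its argument is then at least $n(1-e^{-2q/n})\ge q/2$. Hence
$$
P(R_j\ge2qm+t\sqrt q/2)\to1 .
$$
Since $t$ is arbitrary, this contradicts (4.1). □

We now specialize to proportional limits. For $c+d<1$, put
$$
\alpha(c,d)=\frac1d\log\frac{1-c}{1-c-d}\quad(d>0),\qquad\alpha(c,0)=\frac1{1-c}.
$$
The inequality $\alpha(c,d)<2$ is equivalent to (1.3).

**Corollary 4.2.** *Assume A2. Let $j_0$ be fixed, let $k$ be arbitrary, and let $q\to\infty$, $p/n\to c$ and $q/n\to d$ with $c+d<1$. Write $\alpha=\alpha(c,d)$. The AIC is consistent if $\alpha<2$ and*
$$
\liminf\frac nq\log|I+\Omega_j/n|>(j_0-j)(2-\alpha)\quad\text{for all }j<j_0. \tag{4.2}
$$
*The probability of selecting $j_0$ tends to 0 if $\alpha>2$ and $k>j_0$. It also tends to 0 if, for some $j<j_0$, the upper limit of the sequence in (4.2) is less than $(j_0-j)(2-\alpha)$.*

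*Proof.* We have $a_l/q\to\alpha$ for $l\le j_0+1$. By (2.2), $\kappa_j=n\log|I+\Omega_j/n|+O(1)$. Among the indices $j>j_0$, only $j_0+1$ matters for $\gamma_n$. Since $q\to\infty$, Theorem 4.1 applies. □

For $c=0$, the condition $\alpha<2$ becomes $d<d_a$, and (1.2) implies (4.2). Thus Corollary 4.2 contains [5, Theorem 3.1]. For $d=0$, the boundary is $c=1/2$. The same boundary function, with the dimension and the number of regressors interchanged, occurs for the kick-one-out rule in [2, Theorem 3.6].

**Remark 4.3.** For growing $j_0$, the quantity $\kappa_j$ cannot in general be replaced by $n\log|I+\Omega_j/n|$. Suppose that $\Omega_j$ has $s$ eigenvalues equal to $n$ and no other nonzero eigenvalue. Let $J$ be binomial with parameters $s$ and $1/2$. Then
$$
\kappa_j-n\log|I+\Omega_j/n|=n\log\mathrm E\{n^J/(n)_J\}\ge\tfrac12\mathrm EJ(J-1)=s(s-1)/8 .
$$
If $s$, $q$ and $j_0-j$ grow at the same rate, this has the same order as the difference of the penalties.

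**Remark 4.4.** For bounded $k$, parts (1) and (2) of Theorem 4.1 extend to selection among all nonempty subsets $\mathcal S$ of the rows of $X$, as considered in [6]. Reorder the rows so that $\mathcal S$ comes first, and define $\kappa_{\mathcal S}$ by (2.1) with $j=|\mathcal S|$. By (3.1),
$$
n\log\frac{|\hat\Sigma_{\mathcal S}|}{|\hat\Sigma_k|}=\kappa_{\mathcal S}+\sum_{l=|\mathcal S|+1}^ka_l+O_p\{\sqrt q\,(1+\kappa_{\mathcal S}/q)^{2/3}\}.
$$
Let $\mathcal S_0$ be the true subset. The same proof then applies with
$$
\gamma_n=q^{-1/2}\min_{\mathcal S\ne\mathcal S_0}(\kappa_{\mathcal S}+b_{|\mathcal S|}-b_{|\mathcal S_0|}).
$$

## 5 Modification of AIC and its consistency

The AIC charges $2q$ for the $l$th term, whereas a redundant term lowers $n\log|\hat\Sigma_j|$ by about $a_l$. This suggests the criterion
$$
\mathrm{AIC}^\tau_j=n\log|\hat\Sigma_j|+\sum_{l=1}^j(a_l+\tau),
$$
where $\tau=\tau_n>0$. We denote a minimizer by $\hat j_\tau$. The idea of placing the penalty slightly above the null level has been used in multivariate regression in [2, 10].

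**Theorem 5.1.** *Suppose that A1 and A2 are satisfied, that $\tau/\sqrt q\to\infty$, and that $\kappa_j\ge2\tau(j_0-j)$ for all $j<j_0$. Then $P(\hat j_\tau=j_0)\to1$.*

*Proof.* We use (3.1) and $\nu_j\le Cqm_j+\kappa_j$. For $j>j_0$,
$$
\mathrm{AIC}_j^\tau-\mathrm{AIC}_{j_0}^\tau\ge m_j(\tau-C\xi_n\sqrt q).
$$
For $j<j_0$,
$$
\begin{aligned}
\mathrm{AIC}_j^\tau-\mathrm{AIC}_{j_0}^\tau
&\ge\kappa_j-\tau m_j-C\xi_n\sqrt q\,\{m_j+(\kappa_j/q)^{2/3}\}\\
&\ge\kappa_j\Big[\tfrac12-C\xi_n\{\sqrt q/\tau+\tau^{-1/3}\}\Big].
\end{aligned}
$$
All these lower bounds are positive with probability tending to 1. □

No restriction such as (1.3) is needed here. We next show that the order $\sqrt q$ is the best possible.

Fix an integer $J\ge2$, and assume $k\ge J$. For $\omega=\omega_n>0$, let $\mathcal C(\omega)$ be the class of true models with $j_0\le J$ for which either $j_0=1$ or $\operatorname{tr}\Omega_{j_0-1}\ge\omega$.

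**Theorem 5.2.** *Assume A1.*

1. *If $\omega/\sqrt q\to\infty$ and $\tau=\{\sqrt q\min(\omega,n)\}^{1/2}$, then $\hat j_\tau$ is consistent uniformly over $\mathcal C(\omega)$ and over all error distributions satisfying A2 with a given $K$.*
2. *If $\omega/\sqrt q\not\to\infty$, then no selection rule is consistent uniformly over $\mathcal C(\omega)$, even when the errors are normal and $\Sigma_0$ is known.*

*Proof.* (1) We have $\tau/\sqrt q\to\infty$ and $\tau=o(\min(\omega,n))$. For $j<j_0$,
$$
\kappa_j\ge n\log(1+\omega/n)\ge\min(\omega,n)\log2 .
$$
Hence Theorem 5.1 applies to every sequence of models and error distributions in the class. This is equivalent to uniform consistency.

(2) We use the standard mixture argument of signal detection; see Ingster and Suslina [8]. Let $P_*$ be a normal model with $j_0=1$, and let $U$ be an $n\times q$ matrix whose columns form an orthonormal basis of the range of $A$. For $\sigma\in\{-1,1\}^q$, replace the second column of $\Gamma$ by $\sqrt{\omega/q}\,U\sigma$. This gives a model in $\mathcal C(\omega)$ with $j_0=2$.

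The likelihood ratio of the uniform mixture $\bar P$ of these models with respect to $P_*$ has second moment
$$
\cosh^q(\omega/q)\le\exp\{\omega^2/(2q)\},
$$
which is bounded along a subsequence. By the Cauchy–Schwarz inequality, any rule $\hat j$ with $P_*(\hat j\ne1)\to0$ also has $\bar P(\hat j=2)\to0$ along that subsequence. □

In comparison, under the framework of Corollary 4.2 with $\alpha<2$ and $j_0\ge2$, the AIC is consistent only if $\operatorname{tr}\Omega_{j_0-1}$ is at least of order $q$.

## 6 Concluding remarks

Under A1 and A2, the AIC selects the true degree with probability tending to 1 when $\gamma_n\to+\infty$, and with probability tending to 0 when $\gamma_n\to-\infty$. For normal errors and bounded $j_0$, the first condition is also necessary for consistency. Since Theorem 3.1 does not involve the penalty, it can also be applied to the BIC and to other log-likelihood criteria with nonrandom penalties.

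Several questions are not settled here. We have not determined the limiting selection probability when $\gamma_n$ stays bounded, and necessity is not claimed for unbounded $j_0$ or for a given nonnormal distribution. The case $(p+q)/n\to1$ is excluded by A1. When $p\to\infty$, A2 excludes errors with a common random scale, such as multivariate $t$ errors with fixed degrees of freedom. The constant $\tau$ in Theorem 5.2 depends on the signal level $\omega$, and a data-dependent choice would be useful. The corresponding problems for $C_p$ and for the MAIC of [5] also remain to be studied.
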